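# Limits on the Speed-Up of Orbital Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

An orbital Markov chain follows each step of a given sampler with a random symmetry of the model. We ask how much time this can save, and we give two answers. First, for every finite distribution and every group of its symmetries, we determine within a factor of 16 the largest possible ratio of the relaxation time of a reversible sampler to the mixing time of its orbital chain. It is the relaxation time of a random walk on the group whose steps come from the stabilizers of random states. Second, we prove that in every dense exponential random graph model, with weights of any sign and size, the m! relabelings of the vertices accelerate the Gibbs sampler by at most a quasi-polynomial factor. This holds even when the vertex symmetry is spontaneously broken. The proof rests on a new structural result: a dense model on n binary variables has only polylogarithmically many wells of non-negligible mass.

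## 1 Introduction

Symmetries are a well-known source of bottlenecks for Markov chains. At low temperature, the Gibbs sampler for the Curie–Weiss model needs exponential time to pass from one phase to its mirror image, yet it mixes rapidly once the two are identified [18]. Niepert [21] introduced a general way to remove such bottlenecks. His *orbital Markov chain* moves to a uniformly random state of the current orbit after each step of a given sampler. The construction has become a basic tool of lifted probabilistic inference [15], and it is now known to yield exponential savings in several spin systems [3, 8].

These results bound the mixing time of the orbital chain from above. They do not say when the orbital step is of little use. Niepert observed in his experiments that the gain grew with the size of the orbits. However, the group of the Curie–Weiss example has just two elements. This suggests the opposite question: *if the orbital chain mixes quickly, how slow can the original chain be?*

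We first answer this question for an arbitrary distribution and group, in the worst case over samplers. The answer depends on the stabilizers of typical states. An exponential gain is possible exactly when all but an exponentially small fraction of these stabilizers can be conjugated into one proper subgroup.

We then turn to relational models, which motivated orbital chains in the first place. A random graph typically has a trivial stabilizer, so the first result leaves room for an exponential gain. We show that the Gibbs sampler never realizes such a gain in a dense exponential random graph model. The proof replaces stabilizers by the vertex exchanges that the sampler can carry out cheaply. It requires no knowledge of the phase diagram of the model.

## 2 Background and Related Work

We fix notation for groups and Markov chains and then review the closest earlier results.

### 2.1 Group Theory

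Let $\pi$ be a positive distribution on a finite set $\Omega$ with $|\Omega|\ge2$. Let $\mathfrak G$ be a nontrivial finite group that acts on $\Omega$ from the left and preserves $\pi$. The *orbit* of a state $x$ is $\mathfrak Gx$, and its *stabilizer* is $\mathfrak G_x=\{g: gx=x\}$. As $x$ runs through an orbit, $\mathfrak G_x$ runs through a conjugacy class of subgroups. The space $L^2(\mathfrak G)$ is taken with respect to the uniform probability measure.

We write $\operatorname{diam}(\mathfrak G)$ for the largest diameter of a connected undirected Cayley graph of $\mathfrak G$. For a permutation group on $n$ variables it is at most $\exp((1+o(1))\sqrt{n\ln n})$ [1].

### 2.2 Finite Markov Chains

A *sampler* is an irreducible $\pi$-reversible transition matrix $P$ with nonnegative eigenvalues such that $P(gx,gy)=P(x,y)$ for all $g\in\mathfrak G$. The random-scan Gibbs sampler is an example, provided it is irreducible and $\mathfrak G$ permutes the variables. We write $1-\gamma$ for the second largest eigenvalue of $P$, and $t_{\rm rel}=1/\gamma$ for the *relaxation time*. The *mixing time* $\tau$ is the least $t\ge1$ such that every row of $P^t$ is within total variation distance $1/4$ of $\pi$.

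Let $\Pi$ be the kernel that applies a uniformly random element of $\mathfrak G$. The *orbital chain* is $\bar P=P\Pi=\Pi P$. It is reversible and satisfies $\bar P^t=P^t\Pi$ for $t\geq 1$. Its mixing time $\bar\tau$ is therefore at most $\tau$. We also have

$$\tfrac12\,t_{\rm rel}\;\le\;\tau\;\le\;3\bar\tau+\Big\lceil t_{\rm rel}\ln\big(4\sqrt{|\mathfrak G|}\big)\Big\rceil, \tag{1}$$

as we verify in Appendix A. Up to a factor $O(\ln|\mathfrak G|)$, the speed-up $\tau/\bar\tau$ is thus $1+t_{\rm rel}/\bar\tau$.

### 2.3 Symmetries and Mixing Times

Boyd, Diaconis, Parrilo and Xiao [5] gave criteria for an eigenfunction of a symmetric chain to descend to its orbits. Choi and Wang [9] showed that group averaging does not decrease the spectral gap. Choi [8] proved an exponential gain for an Ising star. Bandeira, Chen and Rödder [3] developed a method for proving rapid mixing of orbital chains and applied it to Ising, Potts and $O(N)$ models. Decomposition theorems [16] do bound the relaxation time of a chain in terms of a quotient. They require mixing inside each block, however, and an orbit need not contain any transition between distinct states.

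For exponential random graphs with nonnegative interaction weights, Bhamidi, Bresler and Sly [4] identified regimes of fast and slow mixing. Bresler, Nagaraj and Nichani [6] studied mixing within a phase. Negative weights can break the symmetry between vertices [7]. We know of no earlier comparison of labeled and unlabeled dynamics that covers this regime.

## 3 Stabilizers and the Largest Speed-Up

A *transversal* $T$ is a set containing one state from each orbit. Its *stabilizer walk* is the Markov chain on $\mathfrak G$ that moves from $g$ as follows:

1. Select $y\in T$ with probability $\pi(\mathfrak Gy)$.
2. Select $h\in\mathfrak G_y$ uniformly at random and move to $gh$.

Let $\gamma_T\in[0,1]$ be the spectral gap of this walk, which is zero if the walk is reducible. Put
$$\gamma^*=\min_T\gamma_T .$$
This number depends only on $\pi$ and the action of $\mathfrak G$.

**Example 3.1.** If $|\mathfrak G|=2$, then $\gamma^*$ is the probability of the fixed states. For the two-variable example of [21] this is $0.02$. Next, consider independent sets of the complete graph on $n$ vertices, with fugacity $\lambda$ and $\mathfrak G=\mathsf{Sym}(n)$. The walk stays in a coset of $\mathsf{Sym}(n-1)$ until it selects the empty set, and then it becomes uniform. Hence $\gamma^*=1/(1+\lambda n)$.

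Our first result says that $1/\gamma^*$ measures the most that symmetry can gain. The proof is in Appendix A.

**Theorem 3.2.** *For every $\pi$ and $\mathfrak G$ the following hold.*

*(a) Every sampler satisfies $\gamma^*\,t_{\rm rel}\le 16\,\bar\tau$.*

*(b) If $\gamma^*>0$, some sampler has $\bar\tau=1$ and $t_{\rm rel}=1/\gamma^*$. If $\gamma^*=0$, there are samplers with $\bar\tau=1$ and arbitrarily large $t_{\rm rel}$.*

Part (a) makes no assumption on the moves of the sampler. In particular, it covers blocked and cluster updates.

The gap $\gamma^*$ can be estimated by a purely group-theoretic quantity. Let
$$\delta=\min_{\mathfrak H}\ \pi\{x:\text{ no conjugate of }\mathfrak G_x\text{ is contained in }\mathfrak H\},$$
where $\mathfrak H$ ranges over the proper subgroups of $\mathfrak G$. Then $\delta>0$ means that the stabilizers generate $\mathfrak G$ however they are conjugated. This is invariable generation in the sense of Dixon [10].

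**Corollary 3.3.** *We have $\delta/(2\operatorname{diam}(\mathfrak G)^2)\le\gamma^*\le\delta$. Consequently, for a sequence of models in which $\mathfrak G$ permutes $n$ variables, some samplers have $\tau/\bar\tau\ge e^{\Omega(n)}$ if and only if $\delta\le e^{-\Omega(n)}$.*

**Example 3.4.** Let $\pi$ be exchangeable on subsets of $\{1,\dots,n\}$. The stabilizers of two subsets generate $\mathsf{Sym}(n)$ whenever the subsets are neither equal nor complementary. Hence
$$\delta=1-\max_{0<j<n}\pi\{x:|x|\in\{j,n-j\}\}.$$
Although the orbits can be exponentially large, an exponential speed-up requires the Hamming weight to be fixed up to complementation, with an exponentially small failure probability.

## 4 Orbital Gibbs Samplers for Random Graphs

Fix an integer $k\ge2$ and a real number $b>0$. Let $\Omega$ be the set of simple graphs on $[m]=\{1,\dots,m\}$, and let $\mathfrak G=\mathsf{Sym}(m)$. A *dense graph model* is a distribution

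$$\pi(x)\ \propto\ \exp\Big(\sum_{S\subseteq[m],\ 2\le|S|\le k} m^{2-|S|}\,w(x[S])\Big). \tag{2}$$

Here $x[S]$ is the induced subgraph, and $w$ is an isomorphism-invariant function with $|w|\le b$. The function $w$ may depend on $m$.

This class contains every exponential random graph model $\pi(x)\propto\exp(m^2\sum_i\beta_i\,t(F_i,x))$ with fixed real weights $\beta_i$ and homomorphism densities $t(F_i,x)$ [7]. To see this, group the homomorphisms by their image. It also contains the Markov logic networks [22] with one undirected relation in which formulas with $j$ variables have weight $O(m^{2-j})$. The Gibbs sampler updates one uniformly random pair of vertices per step.

**Example 4.1.** With a strongly negative weight on triangles, typical graphs are close to bipartite [7]. There are exponentially many ways to choose the two sides, and $\mathfrak G$ permutes them, so one might expect a large gain. However, a relabeling cannot change the sizes of the sides. Intuitively, the orbital chain must still wait for vertices to change sides, and that move would also let the Gibbs sampler relabel the graph on its own.

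In general it is not known whether the vertices fall into finitely many classes, as this picture assumes. Our second result holds regardless. The proof is in Appendix B.

**Theorem 4.2.** *There is a constant $C=C(k,b)$ such that, for every dense graph model with $m\ge C$, the Gibbs sampler and its orbital chain satisfy*
$$\bar\tau\ \le\ \tau\ \le\ \exp\big((\ln m)^C\big)\,\bar\tau .$$

Thus, if the Gibbs sampler needs time $\exp(m^{\Omega(1)})$, so does the orbital Gibbs sampler, and $\ln\bar\tau\sim\ln\tau$.

The theorem does not extend to all samplers. A uniformly random graph has a nontrivial automorphism with probability $e^{-\Omega(m)}$ [14]. By Theorem 3.2 and Corollary 3.3, some sampler therefore gains a factor $e^{\Omega(m)}$ even when $w=0$.

### 4.1 Wells of a Dense Model

Given the rest of the graph, the neighborhood of one vertex follows a distribution on $\{0,1\}^n$ of the form

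$$\nu(r)\propto e^{h(r)},\qquad h(r)=\sum_{I\subseteq[n],\ |I|\le k}c_I\,n^{1-|I|}\prod_{i\in I}r_i,\qquad |c_I|\le b, \tag{3}$$

after enlarging $b$. Write $r^i$ for $r$ with coordinate $i$ flipped, and put
$$\mathcal D_\nu(f)=\sum_i\mathbf E_{\nu}\,|f(r)-f(r^i)|^2 .$$
The following theorem, proved in Appendix C, says that $\nu$ has very few wells.

**Theorem 4.3.** *There is a constant $C=C(k,b)$ with the following property. Let $n\ge C$ and $\ln n\le L\le\sqrt n$. Every distribution (3) is a mixture $\nu=\sum_{j=0}^q\alpha_j\nu_j$ with $q\le(\ln n)^C$ and $\alpha_0\le e^{-L}$, such that*
$$\operatorname{Var}_{\nu_j}(f)\le e^{CL}\,\mathcal D_\nu(f)\qquad\text{for all }f\text{ and all }j\ge1.$$

Eldan and Gross [12] approximated mean-field distributions by mixtures of product measures. Koehler, Lee and Risteski [17] decomposed approximately low-rank Ising models into a low-dimensional family of rapidly mixing components. Discretizing such a family gives polynomially many components, which is too many for our purpose. We merge them by showing that their log-weights are close to piecewise polynomials of logarithmic degree.

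Theorem 4.2 follows in three steps. Two vertices in the same well can be exchanged cheaply. Since there are few wells, we can set aside a few vertices so that the rest form classes whose sizes are divisible by a chosen small prime. Finally, comparing these partitions for different primes shows that the cheap exchanges generate $\mathsf{Sym}(m)$.

## 5 Discussion

Large orbits do not by themselves make an orbital chain faster. Whenever the orbit of the state mixes, the original chain inherits a conjugate of each symmetry that is cheap at some reasonably likely state. If these conjugates generate the group, the orbital step adds little.

Our results concern mixing times. They do not limit the use of symmetry to reduce the variance of estimators, and so they are consistent with the gains measured in [21]. The sampler of Theorem 3.2(b) shows sharpness and is not meant for practical use.

We do not know whether the factor in Theorem 4.2 can be made polynomial. Relations of higher arity and hard constraints also remain open.

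## A Proof of Theorem 3.2 and Corollary 3.3

We first check (1). Evaluate an eigenfunction with eigenvalue $1-\gamma$ at a point where its modulus is largest. This gives $(1-\gamma)^\tau\le1/2$, and so $\gamma\tau\ge1/2$.

For the upper bound, let $\mu=P^{3\bar\tau}(x,\cdot)$. Then $\mu\Pi$ is within distance $1/8$ of $\pi$. The function $\min(1,\pi/\mu\Pi)$ is constant on orbits. Therefore $\mu'=\mu\cdot\min(1,\pi/\mu\Pi)$ has mass at least $7/8$, and $\mu'\le|\mathfrak G|\pi$. Apply $L^2$ contraction to $\mu'/\pi$. It follows that $\mu P^t$ is within distance $\frac18+\frac12e^{-\gamma t}\sqrt{|\mathfrak G|}$ of $\pi$, which gives (1).

Now fix a sampler and an eigenfunction $f$ with eigenvalue $1-\gamma$, mean zero and norm one. Define $\varphi_x\in L^2(\mathfrak G)$ by $\varphi_x(g)=f(gx)$. Let $X,Y$ be independent with law $\pi$, and put
$$\rho(x,y)=\|\varphi_x-\varphi_y\|,\qquad \bar\rho(x,y)=\min_g\rho(x,gy),\qquad R(x)^2=\mathbf E\,\bar\rho(x,Y)^2 .$$
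The pseudometric $\rho$ is $\mathfrak G$-invariant, and $\mathbf E\|\varphi_X\|^2=1$. The next lemma is a Markov type argument in the sense of Ball [2].

**Lemma A.1.** *If $t_{\rm rel}>2\bar\tau$, then every $\varphi_x$ has mean zero, and $\mathbf E\,R(X)^2\le16\,\bar\tau\gamma$.*

*Proof.* The mean of $\varphi_x$ is $\Pi f(x)$. If $\Pi f\ne0$, it is a mean-zero eigenfunction of $\bar P$ with eigenvalue $1-\gamma$. As above, this forces $\gamma\bar\tau\ge1/2$, contrary to the assumption.

Any two rows of $\bar P^{\bar\tau}$ overlap in mass at least $1/2$. Reversibility and Cauchy–Schwarz give
$$\frac{\bar P^{2\bar\tau}(x,y)}{\pi(y)}=\sum_z\frac{\bar P^{\bar\tau}(x,z)\bar P^{\bar\tau}(y,z)}{\pi(z)}\ge\frac14 .$$
Since $\bar\rho(x,y)$ depends only on the orbit of $y$, and $\bar\rho\le\rho$, we obtain
$$\mathbf E\,\bar\rho(X,Y)^2\le4\sum_{x,y}\pi(x)P^{2\bar\tau}(x,y)\rho(x,y)^2=8\big(1-(1-\gamma)^{2\bar\tau}\big)\le16\,\bar\tau\gamma.\qquad\square$$

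Let $\Pi_y$ be the orthogonal projection of $L^2(\mathfrak G)$ onto the functions invariant under right multiplication by $\mathfrak G_y$. The stabilizer walk has transition operator $\sum_{y\in T}\pi(\mathfrak Gy)\Pi_y$. Hence

$$\gamma_T=\min_\varphi\ \sum_{y\in T}\pi(\mathfrak Gy)\,\|\varphi-\Pi_y\varphi\|^2, \tag{4}$$

where $\varphi$ ranges over the functions of mean zero and norm one.

*Proof of Theorem 3.2(a).* We may assume $t_{\rm rel}>2\bar\tau$. Given $x$, let $T$ contain a state nearest to $x$ under $\rho$ from each orbit. Since $\Pi_y\varphi_y=\varphi_y$, we have $\|\varphi_x-\Pi_y\varphi_x\|\le\rho(x,y)$. Thus (4) gives $\gamma^*\|\varphi_x\|^2\le R(x)^2$. Averaging over $x$ and applying Lemma A.1 yields $\gamma^*\le16\bar\tau\gamma$. $\square$

*Proof of Theorem 3.2(b).* Let $T$ attain $\gamma^*$. Draw $G\in\mathfrak G$ uniformly, and independently draw $U\in T$ with the orbit probabilities. Then $X=GU$ has law $\pi$. Define $P$ as follows: from $x$, draw $G$ conditionally on $X=x$, draw a fresh $U$, and move to $GU$.

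This is one marginal of the two-block Gibbs sampler for $(G,X)$. The other marginal is the stabilizer walk. The two operators have the form $AA^*$ and $A^*A$, where $A$ is a conditional expectation. They are therefore reversible and positive semidefinite, and they have the same nonzero eigenvalues with multiplicity (cf. [19]).

The law of $(G,X)$ is invariant under left multiplication, so $P(gx,gy)=P(x,y)$. The new orbit is independent of $x$ and has its stationary law, so $\bar\tau=1$. If $\gamma^*=0$, mix $P$ with independent sampling from $\pi$, using an arbitrarily small weight. $\square$

*Proof of Corollary 3.3.* Let $\mathfrak H$ attain $\delta$. Choose $T$ so that $\mathfrak G_y\subseteq\mathfrak H$ whenever the orbit permits it. Testing (4) with the centered and normalized indicator of $\mathfrak H$ gives $\gamma^*\le\delta$.

For the lower bound, assume $\delta>0$, and let $T$ and $\varphi$ attain $\gamma^*$ in (4). The function $\ell(h)=\|\varphi-\varphi(\cdot\,h)\|$ is subadditive, and its mean square over $\mathfrak G$ is $2$. Let
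$$B=\{h:\ell(h)\le2\sqrt{\gamma^*/\delta}\}.$$
Suppose that $B$ lies in a proper subgroup $\mathfrak H$. The states $y\in T$ with $\mathfrak G_y\not\subseteq\mathfrak H$ have total orbit probability at least $\delta$. So one of them satisfies $\|\varphi-\Pi_y\varphi\|^2\le\gamma^*/\delta$. For this state $\mathfrak G_y\subseteq B$, a contradiction.

Hence $B$ generates $\mathfrak G$, and $2\le4\operatorname{diam}(\mathfrak G)^2\gamma^*/\delta$. The last assertion follows from Theorem 3.2, inequality (1), and the diameter bound in Section 2.1. $\square$

## B Proof of Theorem 4.2

Throughout, $m$ is large. The letter $C$ denotes constants that depend only on $k$ and $b$ and may change from line to line. By (1) we may assume $t_{\rm rel}>2\bar\tau$. We keep the notation of Appendix A and put
$$\Delta_{uv}(x)=\rho\big(x,(u\,v)x\big)^2,\qquad \Delta^W_{uv}=\mathbf E[\Delta_{uv}(X)\mid X-W],$$
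where $X-W$ is the graph with the vertex set $W$ deleted.

Let $C_0$ be the constant of Theorem 4.3 for the distributions $\nu$ that arise below. Set
$$q=\lceil(\ln m)^{C_0}\rceil,\qquad K=\lceil3q\ln m\rceil,\qquad L=K^3 .$$
Both $K^2$ and $K\ln m$ are $o(L)$.

We repeatedly use the following consequence of the scaling in (2):

$(*)$ *The terms whose set $S$ contains two given vertices have total absolute value at most $C$.*

In particular, flipping an edge changes $\pi$ by a bounded factor. The vector-valued function $F(x)=\varphi_x$ therefore satisfies
$$\mathcal D_\pi(F)\le Cm^2\gamma. \tag{5}$$

**Step 1: labels.** Fix $A\subseteq[m]$ with $|A|\le K$. The *row* $r_u\in\{0,1\}^{[m]\setminus A}$ of $u\in A$ records its neighbors outside $A$. Given $X-A$, the terms of (2) with $S\cap A=\{u\}$ sum to $h(r_u)$, with the same function $h$ for every $u$.

The coefficient of $\prod_{i\in I}r_i$ in $h$ is $O(m^{1-|I|})$, because $O(m^{j-1-|I|})$ sets of size $j$ contain $I\cup\{u\}$. So $\nu\propto e^h$ has the form (3). Fix a decomposition $\nu=\sum_{j=0}^q\alpha_j\nu_j$ from Theorem 4.3 that depends only on $X-A$.

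Given $X$, assign each $u\in A$ an independent *label* $j_u$, equal to $j$ with probability $\alpha_j\nu_j(r_u)/\nu(r_u)$. By $(*)$, the law of the rows given $X-A$ is within a factor $e^{CK^2}$ of $\nu^{\otimes A}$. Consequently:

$(**)$ *Given $X-A$, the law of the labels is within a factor $e^{CK^2}$ of $\alpha^{\otimes A}$.*

**Step 2: equal labels give cheap exchanges.** We claim that for $|W|\le K$ and distinct $u,v\in A\setminus W$,

$$\mathbf E\big[\mathbf 1\{j_u=j_v\ne0\}\,\Delta^W_{uv}\big]\le e^{CL}\gamma. \tag{6}$$

First suppose that two rows $r,r'$ are independent with law $\nu$ and have labels $j,j'$. Let $G$ be any vector-valued function of the two rows. Given $j=j'=i$, the pair has the symmetric law $\nu_i\otimes\nu_i$. By tensorization of variance, Theorem 4.3, and $\alpha_i\nu_i\le\nu$,

$$\mathbf E\big[\mathbf 1\{j=j'\neq0\}\,\|G(r,r')-G(r',r)\|^2\big]\le4\sum_{i\ge1}\alpha_i^2\operatorname{Var}_{\nu_i\otimes\nu_i}(G)\le e^{CL}\mathcal D_{\nu\otimes\nu}(G). \tag{7}$$

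Now obtain $X'$ from $X$ by resampling all pairs that meet $W$, conditionally on $X-W$. Then $X'$ has law $\pi$, and we may replace $\Delta^W_{uv}$ in (6) by $\Delta_{uv}(X')$.

Condition on all resampled pairs and on all pairs of $X$ outside the rows $r_u,r_v$. The conditional weight of $(r_u,r_v)$ is proportional to $\pi(X)\,\pi(X'\mid X-W)$. By $(*)$, the first factor is proportional to $\nu(r_u)\nu(r_v)$ up to a factor $e^{CK}$, and the second varies by at most a factor $e^{CK}$. Hence the conditional law is within a factor $e^{CK}$ of $\nu\otimes\nu$.

Apply (7) to $G(r_u,r_v)=F(X')$. Flipping a coordinate of a row flips either the corresponding edge of $X'$ or nothing. Thus $\mathbf E\,\mathcal D_{\nu\otimes\nu}(G)\le e^{CK}\mathcal D_\pi(F)$. Let $\tilde X$ be the graph that replaces $X'$ when the two rows are exchanged. By (5),
$$\mathbf E\big[\mathbf 1\{j_u=j_v\ne0\}\,\rho(X',\tilde X)^2\big]\le e^{CL}\gamma .$$

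The graph $\tilde X$ differs from $Z=(u\,v)X'$ only in pairs between $\{u,v\}$ and $A\cup W$, so in at most $4K$ pairs. Let $Z'$ arise from $Z$ by flipping a fixed set of at most $4K$ pairs. Since $Z$ has law $\pi$, flipping them one at a time gives $\mathbf E\,\rho(Z,Z')^2\le C^K\mathcal D_\pi(F)$. There are at most $m^{8K}$ such sets. Summing over them gives $\mathbf E\,\rho(Z,\tilde X)^2\le e^{L}\gamma$, and (6) follows.

**Step 3: few classes.** Call $u$ and $v$ *close* if $\Delta_{uv}^W\le M_1\gamma$ for every $W\subseteq[m]\setminus\{u,v\}$ with $|W|\le K$. Here $M_1=e^{C_1L}$ for a large constant $C_1$.

Take $|A|=q+1$. Either some label is $0$, or two vertices have the same nonzero label. By $(**)$, (6) and Markov's inequality, the probability that $A$ contains no close pair is at most
$$Ke^{CK^2-L}+K^2(m+1)^Ke^{CL}/M_1\le e^{-L/2}.$$
There are at most $m^K$ choices of $A$. So with probability at least $1/2$, the graph of close pairs has no independent set of size $q+1$. In that case we choose a maximal independent set and attach every other vertex to a neighbor in it. This partitions $[m]$ into at most $q$ stars of close pairs.

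**Step 4: excluding a given size.** Let $M=e^{C_2L}$, with $C_2$ large compared with $C_1$. Let $\Gamma(x)$ be the graph on $[m]$ formed by the pairs with $\Delta_{uv}(x)\le M\gamma$. We claim that for each $0<s<m$,

$$\Pr[\text{no union of components of }\Gamma(X)\text{ has exactly }s\text{ vertices}]\ge e^{-L}. \tag{8}$$

The product of the primes up to $3\ln m$ exceeds $m^2$. Hence some prime $p\le3\ln m$ divides neither $s$ nor $m-s$. From each star of Step 3, remove fewer than $p$ vertices so that its size becomes divisible by $p$. Remove the center only if the whole star is removed. At most $K$ vertices are removed in total.

Some fixed set $W$ is therefore the removed set with probability at least $\frac12(m+1)^{-K}$. For this $W$, let $\mathcal B$ be the event that $[m]\setminus W$ has a partition into stars whose sizes are divisible by $p$ and whose edges satisfy $\Delta_{uv}^W\le M_1\gamma$. This event depends only on $X-W$, and $\Pr[\mathcal B]\ge\frac12(m+1)^{-K}$. On $\mathcal B$, choose the stars as a function of $X-W$.

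Now assign labels with $A=W$. Some nonzero label has weight at least $1/(2q)$. By $(**)$, the probability that $\mathcal B$ holds and all of $W$ receives one nonzero label is at least
$$\tfrac12(m+1)^{-K}e^{-CK^2}(2q)^{-K}\ge2e^{-L}.$$

By Markov's inequality, the probability that $\mathcal B$ holds and some star edge is missing from $\Gamma(X)$ is at most $mM_1/M$. Next, use (6) with $A$ equal to the present set $W$ and with no vertices deleted. It shows that some pair in $W$ with equal nonzero labels is missing from $\Gamma(X)$ with probability at most $K^2e^{CL}/M$. These two bounds sum to at most $e^{-L}$.

Thus, with probability at least $e^{-L}$, the set $W$ and each of the stars lie within components of $\Gamma(X)$. Every union of components then has size congruent to $0$ or $m$ modulo $p$. This proves (8).

**Step 5: generating the group.** Fix any graph $x$ and put $\ell_x(g)=\rho(x,gx)$. This function is subadditive. If $\rho(x,gy)=\bar\rho(x,y)$, then invariance and the triangle inequality give
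$$\ell_x(ghg^{-1})\le2\bar\rho(x,y)+\ell_y(h)\qquad\text{for all }h. \tag{9}$$

Let $\Gamma'(x)$ consist of the pairs with $\ell_x((u\,v))\le\sqrt{M\gamma}+2e^{L/2}R(x)$. For each $s$, the event in (8) contains a graph $y$ with $\bar\rho(x,y)\le e^{L/2}R(x)$. By (9), $\Gamma'(x)$ contains a relabeled copy of $\Gamma(y)$, so it has no component of size $s$. Since this holds for all $0<s<m$, the graph $\Gamma'(x)$ is connected.

Every permutation is a product of at most $m^2$ transpositions along the edges of a connected graph: put the correct element on a leaf of a spanning tree, delete the leaf, and repeat. Also, the mean of $\ell_x(g)^2$ over $g$ is $2\|\varphi_x\|^2$, since $\varphi_x$ has mean zero. Averaging over $x$ and using Lemma A.1, we get
$$2\le m^4\,\mathbf E\big(\sqrt{M\gamma}+2e^{L/2}R(X)\big)^2\le m^4\big(2M+128\,e^{L}\bar\tau\big)\gamma .$$
So $t_{\rm rel}\le e^{CL}\bar\tau$. Since $L\le(\ln m)^C$, inequality (1) completes the proof. $\square$

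## C Proof of Theorem 4.3

The constants $C,c>0$ depend only on $k$ and $b$. We write $|\cdot|$ for the Euclidean norm, $\operatorname{sig}(t)=1/(1+e^{-t})$ for the logistic function, and $\operatorname{logit}$ for its inverse. We regard $h$ as a multilinear polynomial on $\mathbb C^n$.

**Step 1: only boundedly many directions matter.** We find $J\le C$, a constant $1\le\Lambda\le C$, and a partition $V_1,\dots,V_J$ of $[n]$ with the following property. With $\sigma(z)=(n^{-1}\sum_{i\in V_j}z_i)_{j\le J}$,

$$z^{\top}\nabla^2h(a)\,z\le|z|^2+\Lambda n\,|\sigma(z)|^2\qquad(a\in[0,1]^n,\ z\in\mathbb R^n). \tag{10}$$

For $2\le d\le k$, write the degree-$d$ part of $h$ as $n^{1-d}T_d(a,\dots,a)$, where $T_d$ is a symmetric tensor with entries bounded by $b$. Let $\bar T_d$ be its average over products of parts.

By weak regularity [13], for each $\varepsilon>0$ there is a partition of bounded size such that every $T_d-\bar T_d$ has sum at most $\varepsilon n^d$ in modulus over every product of subsets. Indeed, refining by the sides of a violating product increases the total mean square of the $\bar T_d$ by at least $\varepsilon^2$. This can happen at most $kb^2/\varepsilon^2$ times.

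The symmetric matrix $N=n^{2-d}(T_d-\bar T_d)(\cdot,\cdot,a,\dots,a)$ has entries bounded by $2b$. By multilinearity, $|y^\top Nz|\le4\varepsilon n^2$ for $y,z\in[-1,1]^n$. Hence
$$\|N\|^4\le\operatorname{tr}N^4=\sum_{i,j}N_{ij}(N^3)_{ji}\le32\,b^3\varepsilon n^4 .$$
The contribution of $T_d-\bar T_d$ to the Hessian is $d(d-1)N/n$. For small $\varepsilon$, these contributions have total norm at most $1$. The tensors $\bar T_d$ contribute a matrix that is constant on blocks and has entries $O(1/n)$. This gives (10).

**Step 2: a mixture over a lattice.** We condition on a noisy observation of $\sigma(r)$, in the manner of [11, 17]. For $\theta\in\mathbb R^J$, put
$$h_\theta(a)=h(a)-\frac{\Lambda n}2|\sigma(a)-\theta|^2-\frac\Lambda{2n}\sum_ia_i(1-a_i).$$
The last term vanishes on $\{0,1\}^n$ and makes $h_\theta$ multilinear. For arguments with bounded coordinates, including complex ones, this polynomial satisfies

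$$|h_\theta|\le Cn,\qquad|\partial_ih_\theta|\le C,\qquad|\partial_i\partial_jh_\theta|\le C/n. \tag{11}$$

Let $\nu_\theta=e^{h_\theta}/Z_\theta$ be the corresponding distribution on $\{0,1\}^n$. Give each pair $(r,\theta)$ with $\theta\in n^{-1}\mathbb Z^J$ a probability proportional to $e^{h_\theta(r)}$. Since $\sigma(r)$ lies in the same lattice, the marginal law of $r$ is $\nu$. Thus
$$\nu=\sum_{\theta\in n^{-1}\mathbb Z^J} \beta(\theta)\nu_\theta,\qquad \beta(\theta)=Z_\theta/Z',$$
for a normalizing constant $Z'$. The same formula defines $\beta$ at all real $\theta$.

Let $\Theta=[-1,2]^J$. By the Gaussian tail bound, lattice points outside $\Theta$ have total weight at most $Ce^{-n/2}$. If $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|_\infty\le1/n$, then $|h_\theta-h_{\theta'}|\le C$ on the cube. Hence

$$\beta(\theta')\le C\beta(\theta)\qquad\text{and}\qquad\nu_{\theta'}\le C\nu_\theta. \tag{12}$$

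Define the mean-field functional
$$\Phi_\theta(a)=h_\theta(a)-\sum_i\big(a_i\ln a_i+(1-a_i)\ln(1-a_i)\big).$$
The entropy has Hessian at most $-4I$. So (10) gives $\nabla^2\Phi_\theta\preceq-2I$ for all real $\theta$, provided $n\ge\Lambda$. Let $\Psi(\theta)$ be the maximum of $\Phi_\theta$. It is attained at the unique solution $a^*$ of $a=\operatorname{sig}(\nabla h_\theta(a))$.

**Step 3: the components mix rapidly.** We show that for $\theta\in\Theta$,

$$0\le\ln Z_\theta-\Psi(\theta)\le C\ln n\qquad\text{and}\qquad\operatorname{Var}_{\nu_\theta}(f)\le n^C\mathcal D_{\nu_\theta}(f). \tag{13}$$

Start at any $a^0=r\in\{0,1\}^n$ and perform coordinate ascent in sweeps:
$$a^t_i=\operatorname{sig}\big(\partial_ih_\theta(a^t_{<i},a^{t-1}_{>i})\big).$$
Each sweep increases $\Phi_\theta$ by at least $2|a^t-a^{t-1}|^2$. By (11), $|\nabla\Phi_\theta(a^t)|\le C|a^t-a^{t-1}|$. Strong concavity now yields
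$$|a^t-a^*|^2\le\Psi(\theta)-\Phi_\theta(a^t)\le\tfrac14|\nabla\Phi_\theta(a^t)|^2\le C\big(\Phi_\theta(a^t)-\Phi_\theta(a^{t-1})\big).$$
So the deficit $\Psi(\theta)-\Phi_\theta(a^t)$, initially $O(n)$, decreases geometrically. For some $t_0=O(\ln n)$ independent of $r$, we have $|a^{t_0}-a^*|\le1$. Append a final sweep by setting $a^{t_0+1}=a^*$.

We compare two random processes that start at $r$ and make $t_0+1$ sweeps.

- The first draws coordinate $i$ in sweep $t$ independently with mean $a_i^t$. Its final law is the product measure $\mu$ with mean $a^*$.
- The second is the systematic-scan Gibbs sampler for $\nu_\theta$. It uses the log-odds $\partial_ih_\theta$ at the current state. Call its final law $S(r,\cdot)$.

Under the first process, the current coordinates are independent. By multilinearity, the log-odds prescribed by the second process then have mean $\operatorname{logit}a_i^t$ for $t\le t_0$. In the last sweep the mean is off by at most $C/\sqrt n$. Their variance is at most $C/n$, by (11) and the Efron–Stein inequality.

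The relative entropy between Bernoulli laws with log-odds $y,y'$ is at most $(y-y')^2/8$. Each update therefore contributes at most $C/n$ in expectation. The chain rule and data processing give
$$\mathrm{KL}\big(\mu\,\|\,S(r,\cdot)\big)\le C\ln n\qquad\text{for every }r. \tag{14}$$

Since $\nu_\theta S=\nu_\theta$, convexity gives $\mathrm{KL}(\mu\|\nu_\theta)\le C\ln n$. The left side equals $\ln Z_\theta-\Psi(\theta)$, which proves the first part of (13).

The negative part of $\ln(\mu/S(r,\cdot))$ has $\mu$-mean at most $1$. By (14) and Markov's inequality, $S(r,\cdot)\ge n^{-C}\mu$ on a set of $\mu$-mass at least $3/4$. Any two rows of $S$ thus overlap in mass at least $n^{-C}/2$. For some $t\le n^C$, every row of $S^t$ is therefore within distance $1/16$ of $\nu_\theta$.

The operator $f\mapsto S^tf-\mathbf E_{\nu_\theta}f$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(\nu_\theta)$. By interpolation, its norm on $L^2(\nu_\theta)$ is at most $1/2$. So $\|f\|\le2\|f-S^tf\|$ when $f$ has mean zero. Finally, $S^t$ is a product of at most $n^C$ single-site updates $P_i$. Each is a contraction with $\|f-P_if\|^2\le\mathcal D_{\nu_\theta}(f)$. Telescoping proves the second part of (13).

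**Step 4: the log-weights are nearly polynomial.** Fix $\theta_0\in\Theta$, and let $z_0=\operatorname{logit}a^*(\theta_0)$. All norms in this step are maximum norms unless written $|\cdot|$. Consider
$$G(z,\theta)=z-\nabla h_\theta(\operatorname{sig}(z)).$$
By (11), $G$ is holomorphic and bounded by $C$ on the complex ball of radius $1$ around $(z_0,\theta_0)$. Its derivative in $z$ at the center is $I-BD$, where $B=\nabla^2h_{\theta_0}(a^*)$ and $D=\operatorname{diag}(a_i^*(1-a_i^*))$.

This derivative has a uniformly bounded inverse. Indeed, suppose $(I-BD)v=y$. Then $(D^{-1}-B)Dv=y$, and $D^{-1}-B\succeq2I$, so $|Dv|\le\sqrt n\,\|y\|/2$. The entries of $B$ are $O(1/n)$, and therefore $\|v\|=\|y+BDv\|\le C\|y\|$.

By Cauchy's estimates, there is $c>0$ such that, for $\|\theta-\theta_0\|\le c$, the map
$$z\mapsto z-(I-BD)^{-1}G(z,\theta)$$
is a contraction of a ball of constant radius around $z_0$. Its fixed point $z(\theta)$ is holomorphic in $\theta$. For real $\theta$ it is real, and so it equals $\operatorname{logit}a^*(\theta)$. The formula
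$$\Psi(\theta)=h_\theta(\operatorname{sig}(z))+\sum_i\big(\ln(1+e^{z_i})-z_i\operatorname{sig}(z_i)\big),\qquad z=z(\theta),$$
thus extends $\Psi$ holomorphically to $\|\theta-\theta_0\|<c$, with $|\Psi|\le Cn$.

The Taylor polynomial of $\Psi$ of degree $C\ln n$ has error at most $1$ on $\|\theta-\theta_0\|\le c/2$. Together with (13), this shows that $\Theta$ is a union of at most $C$ closed cubes, on each of which some polynomial $\psi$ satisfies

$$\deg\psi\le C\ln n\qquad\text{and}\qquad|\psi(\theta)-\ln \beta(\theta)|\le C\ln n. \tag{15}$$

**Step 5: counting the wells.** We count components through polynomial approximation, following the approach of [23]. Milnor's theorem [20] implies that a subset of $\mathbb R^J$ defined by non-strict polynomial inequalities whose degrees sum to $d$ has at most $(d+2)^J$ connected components.

In each cube, take the set $\{\psi\ge-C_3L\}$ for a large constant $C_3$. These sets have at most $(\ln n)^C$ components in total. Assign each lattice point in their union to one component containing it. For each component that receives a point, let $\alpha_j\nu_j$ be the sum of $\beta(\theta)\nu_\theta$ over its points. Let $\alpha_0\nu_0$ collect the remaining lattice points. By (15) and $\ln n\le L\le\sqrt n$,
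$$\alpha_0\le Ce^{-n/2}+(3n+1)^Jn^Ce^{-C_3L}\le e^{-L}.$$

It remains to bound the variances. Components of semialgebraic sets are path connected. Rounding a path shows that any two lattice points of a component are joined by a sequence of at most $(3n+1)^J$ lattice points in $\Theta$, with consecutive points at maximum distance at most $1/n$.

By (12) and (15), each point $\theta$ of this sequence has $\beta(\theta)\ge e^{-CL}$. Hence $\nu_\theta\le e^{CL}\nu$, and (13) gives
$$\operatorname{Var}_{\nu_\theta}(f)\le e^{CL}\mathcal D_\nu(f).$$
For consecutive points, (12) gives
$$|\mathbf E_{\nu_{\theta'}}f-\mathbf E_{\nu_\theta}f|^2\le C\operatorname{Var}_{\nu_\theta}(f).$$
Summing along the sequence, the means of $f$ at any two lattice points of a component differ by at most $(e^{CL}\mathcal D_\nu(f))^{1/2}$. The law of total variance now yields $\operatorname{Var}_{\nu_j}(f)\le e^{CL}\mathcal D_\nu(f)$ for every $j\ge1$. $\square$
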